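\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\cell}{cell}
\DeclareMathOperator{\tree}{tree}
\DeclareMathOperator{\vol}{vol}

\title{The Optimal Size of Multipliers for Conditional SAGE Signomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A signomial that is positive on a compact convex set has a Conditional SAGE certificate after multiplication by a suitable posynomial. We show that the number of terms this multiplier needs is governed by subdivisions of the domain. Every spatial branch-and-bound proof with $N$ leaves and SAGE bounds at the leaves yields a multiplier with $N$ terms. For signomials with one positive term, and for systems of them, there is an exact converse: the least number of terms, over all real exponents, \emph{equals} the least number of cells in a power diagram on whose cells no multiplier is needed. Every signomial program can be put in this form. An approximate converse holds for any fixed number of positive terms, with a loss independent of the dimension. Without a bound on that number, multipliers can be exponentially smaller than every subdivision. As consequences we obtain an integral formula for the optimal size in posynomial maximization, an exponential lower bound valid for all multipliers, and quasi-polynomial certificates for a knapsack problem on which sums of squares need linear degree.
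\end{abstract}

\section{Introduction}
A \emph{signomial} is a finite sum $f(x)=\sum_jc_je^{a_jx}$ with real coefficients $c_j$ and real exponent vectors $a_j$. It is a \emph{posynomial} if its coefficients are positive. To solve a signomial program globally one must prove a lower bound, that is, show that some signomial is positive on a given set $\X$. There are two established ways to do so.

The first is geometric. Spatial branch-and-bound cuts $\X$ into pieces until an inexpensive test succeeds on each piece \cite{HT}. The second is algebraic: it keeps $\X$ whole and changes the function. Nonnegativity on a convex set $\X$ of a signomial with at most one negative term can be checked by convex programming, and sums of such signomials are called Conditional SAGE \cite{CS,MCW}. Wang, Jaini, Yu and Poupart \cite{WJYP} proved that if $f$ has rational exponents and is positive on a compact convex set, then $wf$ is Conditional SAGE for $w=(\sum_je^{a_jx})^p$ and some $p$. They asked how complex this multiplier has to be.

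The size of the convex program depends on the number of terms of $wf$, and not on the magnitude of its exponents. We therefore study the question in its intrinsic form: how many terms must $w$ have, if its exponents and coefficients may be chosen freely? The answer links the two approaches. A single multiplier can carry out an entire branch-and-bound proof, with one term per leaf. For signomial programs in a standard normal form, every multiplier can in turn be converted to a subdivision, with one cell per term.

\section{Related Work and Contribution}
Chandrasekaran and Shah \cite{CS} introduced SAGE certificates and their multiplier hierarchy, and Murray, Chandrasekaran and Wierman \cite{MCW} introduced the conditional version. The completeness proof in \cite{WJYP} is a reduction to a theorem of Dickinson and Povh \cite{DP}. Dressler and Murray \cite{DM} extended it to real exponents and to additional nonconvex constraints, each of which receives a posynomial multiplier. These theorems do not bound the size of the certificate.

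Quantitative Positivstellens\"atze mostly concern degree; see \cite{PR} for P\'olya's theorem and \cite{HVZ} for recent general bounds. On the Boolean cube, degree bounds give bounds on the number of circuit polynomials in a certificate \cite{DKW}, and lower bounds on the number of monomials in a sum-of-squares proof \cite{AH}. In that setting Kurpisz and de Wolff \cite{KW} showed that Schm\"udgen-type certificates built from the AM/GM inequality are equivalent in degree to those of Sherali and Adams. Ahmadi, Dash, Hua and Stellato \cite{ADHS} use separate sum-of-squares identities on the regions of a subdivision, within a branch-and-bound scheme. We know of no earlier result that converts subdivisions into SAGE multipliers, or the reverse.

The contribution of this article is such a conversion in both directions, with no loss in size when each signomial has one positive term (Theorem~\ref{thm:main}). We determine how far the equivalence extends to other signomials (Theorems~\ref{thm:general} and~\ref{thm:sep}), and we use it to compute optimal sizes (Theorem~\ref{thm:integral} and Corollary~\ref{cor:dim}). The lower bounds place no restriction on exponents, so they apply in particular to the multipliers of \cite{WJYP,DM}. The upper bounds use multipliers adapted to $f$, and do not bound the power $p$ in \cite{WJYP}.

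Several ideas come from elsewhere. Gluing local data with weights $e^{T\lambda}$, for $T$ large, is the device behind Viro's patchworking \cite{Viro}. A related phenomenon is the simulation of resolution by static tropical proofs, due to Alekseev, Grigoriev and Hirsch \cite{AGH}. Our converse uses an eigenvector argument from nonlinear Perron--Frobenius theory \cite{LN}. The integral in Theorem~\ref{thm:integral} is known as a measure of the complexity of certified Lipschitz optimization \cite{BCG}. The knapsack tree uses the halving strategy of stabbing planes proofs \cite{Stab}, and Theorem~\ref{thm:sep}(a) is a fooling set argument as in communication complexity.

\section{Background and Notations}

\subsection{Notations}
Exponents are row vectors, points are column vectors, and $\|\cdot\|$ is the maximum norm. Like terms of a signomial are collected, and zero counts as a posynomial with no terms. Throughout, $\X\subset\R^n$ is nonempty, compact and convex. For a posynomial $h=\sum_jc_je^{a_jx}$ and a nonempty compact set $C$, the \emph{termwise bound} is
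\[
\overline h(C)=\sum_jc_j\max_{x\in C}e^{a_jx}.
\]

\subsection{SAGE}
\begin{definition}[Conditional SAGE order]
Let $C\subset\R^n$. A signomial is \emph{$C$-AGE} if it is nonnegative on $C$ and has at most one negative coefficient. Write $F\succeq_CG$ if $F-G$ is a finite sum of $C$-AGE signomials. Write $F\succ_C0$ if $F\succeq_C\delta$ for some constant $\delta>0$.
\end{definition}

The summands may have any exponents. By the sparsity preservation property of \cite{MCW}, this gives the usual Conditional SAGE cone. Both relations pass to subsets of $C$, and they hold for all signomials when $C$ is empty. For compact $C$ both are preserved under multiplication by a nonzero posynomial $w$, since $w\succ_C0$. Strictness does not affect bounds in optimization: if $w(f-\gamma)\succeq_\X0$, then $w(f-\gamma')\succ_\X0$ for all $\gamma'<\gamma$.

The following functionals are elements of the dual cone described in \cite{MCW}.

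\begin{lemma}\label{lem:dual}
Let $Z\subset C$ be nonempty and compact, and let $\mu:Z\to(0,\infty)$ be continuous. Define a linear functional on signomials by $L(e^{ax})=\max_{x\in Z}\mu(x)e^{ax}$. If $F\succ_C0$, then $L(F)>0$.
\end{lemma}
\begin{proof}
Since $L(1)>0$, it suffices to show that $L(G)\ge0$ when $G$ is $C$-AGE. This is clear if $G$ has no negative term. Otherwise let $x\in Z$ attain the maximum for the exponent of the negative term. Then $L(G)\ge\mu(x)G(x)\ge0$.
\end{proof}

\begin{lemma}\label{lem:basic}
Let $C$ be compact.
\begin{enumerate}
\item[(a)] If $F\succ_C0$, then $F\succ_U0$ for some open set $U\supset C$.
\item[(b)] If $C$ is nonempty, $h$ is a posynomial and $\gamma\in\R$, then $\gamma-h\succ_C0$ if and only if $\overline h(C)<\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), write $F-\delta=G_1+\dots+G_r$ with each $G_s$ being $C$-AGE. Let $U$ be the set where all the signomials $G_s+\delta/(2r)$ are positive. These are $U$-AGE and sum to $F-\delta/2$.

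For (b), each $c_j(\max_Ce^{a_jx}-e^{a_jx})$ is $C$-AGE, so $\overline h(C)\succeq_Ch$. The other direction is Lemma~\ref{lem:dual} with $Z=C$ and $\mu=1$.
\end{proof}

\subsection{Multipliers, Power Diagrams and Trees}
Let $f=(f_1,\dots,f_m)$ be a list of signomials. We consider proofs that $\max_if_i>0$ on $\X$, or equivalently that the constraints $f_i\le0$ have no common solution in $\X$. The case $m=1$ is positivity of one signomial. Call a set $C$ \emph{certified} if $f_i\succ_C0$ for some $i$.

\begin{definition}[Three measures of size]\leavevmode
\begin{enumerate}
\item[(a)] $\mult(f;\X)$ is the least total number of terms in posynomials $w_1,\dots,w_m$ such that $\sum_iw_if_i\succ_\X0$.
\item[(b)] Affine functions $\lambda_1,\dots,\lambda_N$ define a \emph{power diagram} \cite{Aur}, with cells
\[
C_k=\{x\in\X:\lambda_k(x)\ge\lambda_l(x)\text{ for all }l\}.
\]
We let $\cell(f;\X)$ be the least $N$ for which some power diagram has all its cells certified.
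\item[(c)] A \emph{branching tree} is a binary tree of regions with root $\X$. The children of a region $C$ are $C\cap\{u\le0\}$ and $C\cap\{u\ge0\}$, where the affine function $u$ may be chosen freely at each node. We let $\tree(f;\X)$ be the least number of leaves in a branching tree whose leaves are all certified.
\end{enumerate}
A minimum over the empty set is $\infty$.
\end{definition}

The identities in \cite{WJYP,DM} have the form (a). Systems in which every $f_i$ has one positive term correspond to the \emph{reversed geometric programs} of Duffin and Peterson \cite{DuP}, who showed that all signomial programs reduce to them. In our setting the reduction reads as follows. For nonzero posynomials $g_i,h_i$, the constraints $g_i\le h_i$ are solvable in $\X$ if and only if the constraints $e^{z_i}-h_i(x)\le0$ are solvable in the compact convex set
\[
\{(x,z):x\in\X,\ \log g_i(x)\le z_i\le M\text{ for all }i\},
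\]
where $M$ is large.

\subsection{A Toy Example}
Let $h=e^x+e^{-x}$ and $\X=[-1,1]$. The example in \cite{WJYP}, with its fixed variable substituted, is $f=e^{3/2}-h$. Since $\overline h(\X)=2e>e^{3/2}$, the whole interval is not certified. On each of $[-1,0]$ and $[0,1]$ the termwise bound is $e+1<e^{3/2}$, so two cells suffice. These are the cells of $\lambda_1=-x$ and $\lambda_2=x$. The multiplier $e^{\lambda_1}+e^{\lambda_2}$ proves the same bound:
\[
(e^{-x}+e^{x})(e+1-h)=(e^{1+x}-e^{2x})+(e^{1-x}-e^{-2x})+(e^x+e^{-x}-2),
\]
and each bracket on the right is $\X$-AGE. No other division into two intervals gives a bound below $e+1$. The main result will show that no other multiplier with two terms does either.

\section{The Main Result}
\begin{theorem}\label{thm:main}
Let $\X\subset\R^n$ be nonempty, compact and convex, and let $f=(f_1,\dots,f_m)$ be signomials with real exponents.
\begin{enumerate}
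\item[(a)] $\mult(f;\X)\le\cell(f;\X)\le\tree(f;\X)$.
\item[(b)] If each $f_i$ has exactly one positive term, then
\[
\mult(f;\X)=\cell(f;\X).
\]
\item[(c)] Suppose also that $m=1$ and that $f_1$ is positive at some point of $\X$. Then every signomial $w$ with $wf_1\succ_\X0$ has at least $\cell(f;\X)$ terms, whatever the signs of its coefficients.
\end{enumerate}
\end{theorem}

For example, consider maximizing a posynomial $h$ over $\X$. By (b) and Lemma~\ref{lem:basic}, the infimum of the upper bounds provable with an $N$-term multiplier equals the infimum of $\max_k\overline h(C_k)$ over power diagrams with at most $N$ nonempty cells.

Passing to the reversed form can change $\mult$. The next theorem treats an arbitrary signomial in its original form, and also produces a tree.

\begin{theorem}\label{thm:general}
Let $g$ and $h$ be posynomials with no common exponent, where $g$ has $q\ge1$ terms. Suppose that $w(g-h)\succ_\X0$ for a posynomial $w$ with exponents $b_1,\dots,b_N$, and put $D=\max_k\max_{x,x'\in\X}b_k(x-x')$. For every $\epsilon>0$,
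\begin{align*}
\cell\big((1+\epsilon)g-h;\X\big)&\le(2\lceil q/\epsilon\rceil)^{q-1}N,\\
\tree\big((1+\epsilon)^2g-h;\X\big)&\le(2\lceil q/\epsilon\rceil)^{q-1}N\Big(1+\frac{D}{\log(1+\epsilon)}\Big).
\end{align*}
\end{theorem}

At level $p$ of the hierarchy in \cite{WJYP}, $D$ is proportional to $p$. So for fixed $q$ and $\epsilon$, that level is matched by a tree with $O(N(1+D))$ leaves, in any dimension. In general, however, both inequalities of Theorem~\ref{thm:main}(a) can have exponential gaps.

\begin{theorem}\label{thm:sep}\leavevmode
\begin{enumerate}
\item[(a)] Let $n$ be a multiple of $20$ and $\X=[-\log(100n),0]^n$. Put $S=\sum_ie^{x_i}$, $g=1+S^2$ and $h=\sqrt3\,S$. Then
\[
\mult(g-h;\X)\le\binom{n+4}{4},\qquad\cell(g-h;\X)\ge\cell(1.05\,g-h;\X)\ge e^{n/1200}.
\]
\item[(b)] Let $2\le n\le\gamma\le2n$ and $f_i=\gamma-\sum_{j\ne i}e^{x_j-x_i}$ for $i=1,\dots,n$. There is $R=2^{O(n^2)}$ such that on $\X=[-R,R]^n$ we have $\cell(f;\X)\le n$ and $\tree(f;\X)\ge2^{n-1}$.
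\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} reduces the counting of terms to geometry. In fixed dimension it gives the following bound, which is optimal instance by instance for the maximization of a coercive posynomial.

\begin{theorem}\label{thm:integral}
Let $\X$ have nonempty interior, let $f$ be a signomial with minimum $f^*$ on $\X$, and put
\[
I(\epsilon)=\int_\X\frac{dx}{(f(x)-f^*+\epsilon)^n}.
\]
The constants below depend only on $f$ and $\X$, and $\epsilon\to0^+$.
\begin{enumerate}
\item[(a)] $\mult(f-f^*+\epsilon;\X)=O(I(\epsilon))$. In particular, $O(\epsilon^{-n})$ terms always suffice.
\item[(b)] Let $f=-h$, where $h$ is a posynomial and the origin is interior to the convex hull of its exponents. Then $\mult(f-f^*+\epsilon;\X)=\Theta(I(\epsilon))$. This is $\Theta(\log(1/\epsilon))$ if $\X$ is a polytope, and $\Theta(\epsilon^{1-n})$ if $n\ge2$ and $\X$ is a sublevel set of $h$.
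\end{enumerate}
\end{theorem}

In growing dimension we obtain one negative and one positive consequence.

\begin{corollary}\label{cor:dim}\leavevmode
\begin{enumerate}
\item[(a)] Let $f=\sum_{i=1}^n(e^{3/2}-e^{x_i}-e^{-x_i})$ and $\X=[-1,1]^n$. Every signomial $w$ with $wf\succ_\X0$ has at least $2^{0.4n}$ terms.
\item[(b)] Let $n$ be odd, $\X=\{x\in[0,1]^n:\sum_ix_i=n/2\}$, and $f_i=1-e^{-4nx_i}-e^{-4n(1-x_i)}$ for $i=1,\dots,n$. Then $\mult(f;\X)\le(2n+1)^{\lceil\log_2n\rceil}$.
\end{enumerate}
\end{corollary}

In (b), $f_i<0$ whenever $x_i\in\{0,1\}$, so the certificate proves that $\X$ contains no Boolean point. A sum-of-squares proof of this fact from $x_i^2=x_i$ and $\sum_ix_i=n/2$ needs degree $\Omega(n)$ \cite{Gri}, so the corresponding Lasserre relaxation has exponential size.

\begin{proof}
(a) Put $h=\sum_i(e^{x_i}+e^{-x_i})$. Suppose that a certified cell $C$ contains vertices of the cube, and that exactly $r$ coordinates are nonconstant on these vertices. By Lemma~\ref{lem:basic},
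\[
n(e+e^{-1})+r(e-e^{-1})\le\overline h(C)<ne^{3/2},
\]
which gives $r<0.6n$. So each cell contains at most $2^{0.6n}$ vertices. Now apply Theorem~\ref{thm:main}(c).

(b) Write $x(J)=\sum_{i\in J}x_i$. We build a tree in rounds. Each current region carries a set $J$ and a number $\delta$ such that $x(J)$ has distance at least $\delta$ from $\mathbb Z$ throughout the region. Initially $J=\{1,\dots,n\}$ and $\delta=1/2$.

If $|J|>1$, split $J$ as evenly as possible into $J'$ and $J''$. Cut the range of $x(J')$ at the points of $\mathbb Z\pm\delta/2$, producing at most $2n+1$ pieces. On each piece $x(J')$ is either always at distance at least $\delta/2$ from $\mathbb Z$, or always within $\delta/2$ of an integer. In the second case $x(J'')$ is at distance at least $\delta/2$ from $\mathbb Z$. Continue with $J'$ or $J''$ accordingly, and with $\delta/2$.

After at most $\lceil\log_2n\rceil$ rounds, $J=\{i\}$ and $\delta\ge1/(4n)$. The termwise bound of $1-f_i$ is then at most $2/e<1$. Apply Theorem~\ref{thm:main}(a).
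\end{proof}

\section{Proof of the Main Result}
The proof of Theorem~\ref{thm:main} has three steps. We first flatten a tree into a power diagram. We then exponentiate the affine functions of a diagram to obtain a multiplier. For the converse, the exponents of a multiplier serve as the slopes of a diagram, and the constant terms are read off from a nonlinear eigenvector. The remaining subsections deduce Theorems~\ref{thm:general} and~\ref{thm:integral}. Theorem~\ref{thm:sep} is proved in the appendix.

\subsection{Trees to Power Diagrams}
The second inequality in Theorem~\ref{thm:main}(a) follows from the next lemma by induction on the tree. Here $\cell(f;\emptyset)=1$.

\begin{lemma}\label{lem:split}
For every affine function $u$,
\[
\cell(f;\X)\le\cell(f;\X\cap\{u\le0\})+\cell(f;\X\cap\{u\ge0\}).
\]
\end{lemma}
\begin{proof}
Let $(\lambda_k)$ and $(\lambda'_l)$ give certified diagrams on the two sides, and let $B$ bound all $|\lambda_k-\lambda_l'|$ on $\X$. For $T>0$, consider the diagram on $\X$ formed by all the functions $\lambda_k$ and $\lambda_l'+Tu$. The new cell of $\lambda_k$ lies in
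\[
\{x\in\X:u(x)\le B/T,\ \lambda_k(x)\ge\lambda_{k'}(x)\text{ for all }k'\}.
\]
As $T\to\infty$, these compact sets decrease to the old cell of $\lambda_k$. They therefore eventually lie in the certified open set provided by Lemma~\ref{lem:basic}(a). The same argument, with $u\ge-B/T$, applies to the cells of $\lambda_l'+Tu$.
\end{proof}

\subsection{Power Diagrams to Multipliers}
A certificate that is valid on a cell becomes valid on all of $\X$ once we add terms that grow quickly outside the cell.

\begin{lemma}\label{lem:penalty}
Let $u_1,\dots,u_N$ be affine and $C=\{x\in\X:u_l(x)\le0\text{ for all }l\}$. Suppose that $F\succeq_C\delta$ with $\delta>0$. For each $\theta>0$ and all sufficiently large $T$,
\[
F+\theta\sum_le^{Tu_l}\succeq_\X\delta/2.
\]
\end{lemma}
\begin{proof}
Write $F-\delta=G_1+\dots+G_r$ with each $G_s$ being $C$-AGE. The set $\{x\in\X:G_s(x)+\delta/(2r)\le0\}$ is compact and disjoint from $C$. Hence $\max_lu_l$ is bounded below on it by a positive number. Since $G_s$ is bounded on $\X$, the signomial
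\[
G_s+\frac{\delta}{2r}+\frac\theta r\sum_le^{Tu_l}
\]
is nonnegative on $\X$ for large $T$. It has at most one negative coefficient. Sum over $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
It remains to prove the first inequality. Let $\lambda_1,\dots,\lambda_N$ define a certified diagram. Choose $\delta>0$ and indices $i(k)$ with $f_{i(k)}\succeq_{C_k}\delta$ for all $k$. Apply Lemma~\ref{lem:penalty} to $C_k$, with $u_l=\lambda_l-\lambda_k$ and $\theta=\delta/(4N)$, and multiply by the positive term $e^{T\lambda_k}$. For $T$ large and every $k$,
\[
e^{T\lambda_k}f_{i(k)}+\frac{\delta}{4N}\sum_le^{T\lambda_l}\succeq_\X\frac\delta2e^{T\lambda_k}.
\]
When we sum over $k$, the added terms on the left are paid for by the margins on the right:
\[
\sum_ke^{T\lambda_k}f_{i(k)}\succeq_\X\frac\delta4\sum_le^{T\lambda_l}\succ_\X0.
\]
The multipliers $w_i=\sum_{k:\,i(k)=i}e^{T\lambda_k}$ have at most $N$ terms in total.
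\end{proof}

\subsection{Multipliers to Power Diagrams}
A general multiplier need not have a dominant term anywhere in $\X$, so we cannot simply reverse the construction above. We keep its exponents, and replace its coefficients by new ones found with a fixed point theorem.

\begin{lemma}\label{lem:eigen}
Let $h_k=\sum_jc_{kj}e^{a_{kj}x}$, $k=1,\dots,N$, be nonzero posynomials, and let $\omega_k$ be real numbers with
\[
F=\sum_{k=1}^N\omega_ke^{b_kx}(1-h_k)\succ_\X0.
\]
Assume that either
\begin{enumerate}
\item[(i)] every $\omega_k$ is positive, or
\item[(ii)] all $h_k$ equal one posynomial $h=\sum_jc_je^{a_jx}$, and $h(x_0)<1$ for some $x_0\in\X$.
\end{enumerate}
Then there are $\rho<1$ and affine functions $\lambda_k$ with slopes $b_k$ such that, with $\lambda=\max_l\lambda_l$,
\begin{equation}\label{eq:eigen}
\sum_jc_{kj}\max_{x\in\X}\exp\big(a_{kj}x+\lambda_k(x)-\lambda(x)\big)=\rho\qquad(k=1,\dots,N).
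\end{equation}
\end{lemma}
\begin{proof}
In case (i), fix any $x_0\in\X$. For $t\in[0,1]$ and $y\in(0,\infty)^N$, put
\[
\X_t=x_0+t(\X-x_0)\subset\X,\qquad\mu_y(x)=\min_ly_le^{-b_lx}.
\]
Let $L_{y,t}$ be the functional of Lemma~\ref{lem:dual} for $Z=\X_t$ and $\mu=\mu_y$, and define
\[
\Phi_k(y,t)=L_{y,t}(e^{b_kx}h_k)=\sum_jc_{kj}\max_{x\in\X_t}\mu_y(x)e^{(b_k+a_{kj})x}.
\]
Each $\Phi_k$ is continuous, since the maxima can be parametrized by the fixed compact set $\X$. The finitely many exponentials involved are bounded above and away from zero on $\X$. Hence there is $\kappa\ge1$, independent of $k$, $y$ and $t$, with
\[
\kappa^{-1}\max_{\X_t}\mu_y\le\Phi_k(y,t)\le\kappa\max_{\X_t}\mu_y.
\]
Put $\rho(y,t)=\sum_k\Phi_k(y,t)$. Then $\Phi/\rho$ takes values in the compact convex set
\[
Y=\Big\{y:\sum_ky_k=1,\ y_k\ge\frac1{N\kappa^2}\text{ for all }k\Big\}.
\]
By Brouwer's theorem, the map
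\[
(y,t)\longmapsto\Big(\frac{\Phi(y,t)}{\rho(y,t)},\ \min\{1,\max\{0,\,t+1-\rho(y,t)\}\}\Big)
\]
has a fixed point $(y,t)$ in $Y\times[0,1]$. Write $\Phi$, $\rho$ and $L$ for the values there. Then $\Phi=\rho y$. Moreover, $\rho<1$ forces $t=1$, and $\rho>1$ forces $t=0$.

We claim that $\rho<1$. By the definition of $\mu_y$, we have $L(e^{b_kx})\le y_k$. In case (i), Lemma~\ref{lem:dual} therefore gives
\begin{equation}\label{eq:test}
0<L(F)=\sum_k\omega_k\big(L(e^{b_kx})-\rho y_k\big)\le(1-\rho)\sum_k\omega_ky_k,
\end{equation}
and the claim follows.

In case (ii), we first show that $L(e^{b_kx})=y_k$ for every $k$. Let $x^{(j)}\in\X_t$ attain the $j$th maximum in $\Phi_k$, and put
\[
\nu_j=\frac{c_j\,\mu_y(x^{(j)})\,e^{(b_k+a_j)x^{(j)}}}{\Phi_k},\qquad\bar x=\sum_j\nu_jx^{(j)}.
\]
The $\nu_j$ sum to one, so $\bar x\in\X_t$. Use the same points $x^{(j)}$ to bound the maxima in $\Phi_l$ from below. With Jensen's inequality this gives
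\[
\frac{y_l}{y_k}=\frac{\Phi_l}{\Phi_k}\ge\sum_j\nu_je^{(b_l-b_k)x^{(j)}}\ge e^{(b_l-b_k)\bar x}\qquad\text{for all }l.
\]
Thus $\mu_y(\bar x)=y_ke^{-b_k\bar x}$, and $L(e^{b_kx})=y_k$. The last step of \eqref{eq:test} is now an equality, regardless of the signs of the $\omega_k$. Hence $\rho\ne1$. If $\rho>1$, then $t=0$ and $\X_t=\{x_0\}$, so
\[
\rho y_k=\Phi_k=h(x_0)L(e^{b_kx})=h(x_0)y_k.
\]
This contradicts $h(x_0)<1$, and proves the claim.

In both cases $\rho<1$, and so $\X_t=\X$. Put $\lambda_k(x)=b_kx-\log y_k$. Then $\mu_y=e^{-\lambda}$, and \eqref{eq:eigen} is the equation $\Phi_k/y_k=\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Divide each $f_i$ by its positive term, and multiply $w_i$ by that term. This changes neither the certified cells nor the number of terms, so we may assume that each $1-f_i$ is a posynomial. If one of these is zero, then $\cell(f;\X)=1$, and the assertions hold because every multiplier needs at least one term.

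Otherwise, list all $N$ terms of the multipliers as $\omega_ke^{b_kx}$, where the $k$th term multiplies $f_{i(k)}$. Put $h_k=1-f_{i(k)}$. Lemma~\ref{lem:eigen} applies, under (i) for part (b) and under (ii) for part (c). On the cell $C_k$ of the resulting diagram we have $\lambda_k=\lambda$. If $C_k$ is nonempty, restricting the maxima in \eqref{eq:eigen} to $C_k$ gives $\overline{h_k}(C_k)\le\rho<1$. By Lemma~\ref{lem:basic}(b), every cell is certified. Hence $\cell(f;\X)\le N$, which with part (a) completes the proof.
\end{proof}

\subsection{Multipliers to Trees}
Equation \eqref{eq:eigen} also controls the points at which $\lambda_k$ is only close to maximal. A tree can find such an index $k$ by lowering a threshold.

\begin{lemma}\label{lem:tree}
In the setting of Lemma~\ref{lem:eigen}, let $D=\max_k\max_{x,x'\in\X}b_k(x-x')$ and $\epsilon>0$. The list $(1+\epsilon-h_k)_{k=1}^N$ has a branching tree with at most $N(1+D/\log(1+\epsilon))$ leaves, all certified.
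\end{lemma}
\begin{proof}
Put $\eta=\log(1+\epsilon)$ and $\lambda^*=\max_\X\lambda$. Note that $\lambda\ge\lambda^*-D$ on $\X$. For $s=1,\dots,\lfloor D/\eta\rfloor+1$, and for $k=1,\dots,N$ within each $s$, split the current region. The part where $\lambda_k\ge\lambda^*-s\eta$ becomes a leaf, and we continue with the part where $\lambda_k\le\lambda^*-s\eta$. The final remainder is empty, so the last split can be omitted. This gives the stated number of leaves.

On the leaf indexed by $(s,k)$ we have $\lambda\le\lambda^*-(s-1)\eta$, and hence $\lambda_k-\lambda\ge-\eta$. By \eqref{eq:eigen}, the termwise bound of $h_k$ on this leaf, if it is nonempty, is at most $\rho e^\eta<1+\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The case $h=0$ is trivial. Let $g_1,\dots,g_q$ be the terms of $g$, and put $r=\lceil q/\epsilon\rceil$. Comparing a ratio $g_i/g_j$ with a positive constant is an affine test in $x$. First make $q-1$ comparisons to find a largest term $g_j$. Then, for each $i\ne j$, locate $g_i/g_j$ in an interval $[s_i/r,(s_i+1)/r]$ with $s_i\in\{0,\dots,r-1\}$. This tree has at most $(2r)^{q-1}$ leaves.

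Fix a nonempty leaf $C$. Put $\sigma=1+\sum_{i\ne j}s_i/r\ge1$ and $\hat g=(\sigma+\epsilon)g_j$. The signomials $g_i-(s_i/r)g_j$ and $((s_i+1)/r)g_j-g_i$ are $C$-AGE. Summing them gives $\hat g\succeq_Cg\succeq_C\sigma g_j$, and therefore
\begin{equation}\label{eq:sandwich}
(1+\epsilon)g\succeq_C\hat g\succeq_Cg.
\end{equation}
The right-hand relation gives $w(\hat g-h)\succ_C0$. Since $\hat g$ is a single term, $w(1-h/\hat g)\succ_C0$ as well. Theorem~\ref{thm:main}(b) gives a diagram on $C$ with at most $N$ cells for $\hat g-h$. Lemma~\ref{lem:tree} gives a tree on $C$ with at most $N(1+D/\log(1+\epsilon))$ leaves for $(1+\epsilon)\hat g-h$.

By the left-hand relation in \eqref{eq:sandwich}, the diagram is certified for $(1+\epsilon)g-h$, and the tree is certified for $(1+\epsilon)^2g-h$. Combine the diagrams using Lemma~\ref{lem:split}, and attach each tree to its leaf $C$.
\end{proof}

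\subsection{Counting Cells}
\begin{proof}[Proof of Theorem~\ref{thm:integral}]
(a) Put $F=f-f^*+\epsilon$. Let $\Lambda>0$ bound the sum of the Lipschitz constants on $\X$ of the terms of $f$. Suppose that a compact set $C\subset\X$ has diameter at most $s$ and contains a point where $F>\Lambda s$. Then the minima over $C$ of the terms of $F$ have a positive sum. Each term minus its minimum is $C$-AGE, so $C$ is certified.

Enclose $\X$ in a cube of side $s_0$, and subdivide dyadically. A cube $Q$ of side $s$ is split into $2^n$ cubes if it meets $\X$ and $F\le\Lambda s$ throughout $Q\cap\X$. This stops, since $F\ge\epsilon$, and it gives a tree with certified leaves.

For a split cube $Q$ of side $s$, choose $x_Q\in Q\cap\X$. The set $x_Q+(s/s_0)(\X-x_Q)$ lies in $\X$, has volume $(s/s_0)^n\vol\X$, and is within distance $s$ of $x_Q$. In particular, $F\le2\Lambda s$ on it. For fixed $s$, a point belongs to at most $4^n$ such sets. Summing over the dyadic values of $s$, the number of split cubes is at most
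\[
\frac{(4s_0)^n}{\vol\X}\int_\X\ \sum_{s\ge F(x)/(2\Lambda)}s^{-n}\,dx\le\frac{2(8\Lambda s_0)^n}{\vol\X}\,I(\epsilon).
\]
Each split adds fewer than $2^n$ leaves, and $I(\epsilon)\ge I(1)>0$ for $\epsilon\le1$. Now apply Theorem~\ref{thm:main}(a).

(b) Here $F=\gamma-h$ with $\gamma=\max_\X h+\epsilon$. By hypothesis, $\max_ja_jv$ is at least a positive constant times $\|v\|$. Hence there is $c>0$, independent of $\epsilon$, such that for any two points $x,x'$ of a certified cell $C$,
\[
F(x)>\overline h(C)-h(x)\ge\max_jc_j\big(e^{a_jx'}-e^{a_jx}\big)\ge c\|x'-x\|.
\]
If $C$ has diameter $d$, it follows that $F\ge cd/2$ on $C$, while $\vol C\le d^n$. So $\int_CF^{-n}\le(2/c)^n$, and a certified diagram has at least $(c/2)^nI(\epsilon)$ cells. Theorem~\ref{thm:main}(b) transfers this bound to multipliers.

It remains to estimate $I(\epsilon)$. The exponents span $\R^n$, so $h$ is strictly convex. On a polytope its maximizers thus form a set $V$ of vertices. For $v\in V$ and $x\in\X\setminus\{v\}$ we have $\nabla h(v)(x-v)<h(x)-h(v)\le0$. So $\nabla h(v)$ is negative on all nonzero vectors of the polyhedral tangent cone at $v$. Hence $\max_\X h-h$ is comparable on $\X$ to the distance from $V$, and
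\[
I(\epsilon)=\Theta\Big(\int_0^1\frac{t^{n-1}\,dt}{(t+\epsilon)^n}\Big)=\Theta(\log(1/\epsilon)).
\]
On a sublevel set, $\max_\X h-h$ is concave and Lipschitz, positive in the interior and zero on the boundary. It is therefore comparable to the distance from the boundary. For $n\ge2$ this gives $I(\epsilon)=\Theta(\int_0^1(t+\epsilon)^{-n}dt)=\Theta(\epsilon^{1-n})$.
\end{proof}

\section{Discussion and Future Work}
Counted by terms, multipliers in the Conditional SAGE Positivstellensatz are at least as efficient as branching. For reversed geometric programs they are exactly as efficient as power diagrams. Any further advantage requires several positive terms, and Theorem~\ref{thm:sep}(a) shows that it can then be exponential.

The results count terms and not bits. The parameter $T$ in Lemma~\ref{lem:penalty} may be large, and we give no efficient method for finding a smallest diagram. Three questions remain open here. The first is the true dependence on $q$ in Theorem~\ref{thm:general}. For $\epsilon=1/20$, our results place the best factor in the bound on cells between $2^{\Omega(\sqrt q)}$ and $2^{O(q\log q)}$. The second is what replaces the integral of Theorem~\ref{thm:integral}(b) when there are several positive terms. The third concerns systems: our converse covers posynomial multipliers, while implementations also use SAGE multipliers and products of constraints \cite{MCW,DM}. It would be useful to have a geometric description of those certificates as well.

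\begin{thebibliography}{99}
\bibitem{ADHS} A.~A. Ahmadi, S. Dash, Y. Hua and B. Stellato. Disjunctive sum of squares. arXiv:2605.28674, 2026.
\bibitem{AGH} Y. Alekseev, D. Grigoriev and E.~A. Hirsch. Tropical proof systems: between R(CP) and resolution. \emph{STACS}, 2025.
\bibitem{AH} A. Atserias and T. Hakoniemi. Size-degree trade-offs for sums-of-squares and Positivstellensatz proofs. arXiv:1811.01351, 2018.
\bibitem{Aur} F. Aurenhammer. Power diagrams: properties, algorithms and applications. \emph{SIAM J. Comput.} 16, 1987.
\bibitem{BCG} F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. \emph{NeurIPS}, 2021.
\bibitem{Stab} P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi and R. Robere. Stabbing planes. \emph{ITCS}, 2018.
\bibitem{CS} V. Chandrasekaran and P. Shah. Relative entropy relaxations for signomial optimization. \emph{SIAM J. Optim.} 26, 2016.
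\bibitem{DP} P.~J.~C. Dickinson and J. Povh. On an extension of P\'olya's Positivstellensatz. \emph{J. Global Optim.} 61, 2015.
\bibitem{DKW} M. Dressler, A. Kurpisz and T. de Wolff. Optimization over the Boolean hypercube via sums of nonnegative circuit polynomials. arXiv:1802.10004, 2018.
\bibitem{DM} M. Dressler and R. Murray. Algebraic perspectives on signomial optimization. arXiv:2107.00345, 2021.
\bibitem{DuP} R.~J. Duffin and E.~L. Peterson. Geometric programming with signomials. \emph{J. Optim. Theory Appl.} 11, 1973.
\bibitem{Gri} D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. \emph{Comput. Complexity} 10, 2001.
\bibitem{HVZ} O. Heijmans-Kuryatnikova, J.~C. Vera and L.~F. Zuluaga. Degree bounds for Positivstellens\"atze of general semialgebraic sets. arXiv:2605.15821, 2026.
\bibitem{HT} R. Horst and H. Tuy. \emph{Global Optimization: Deterministic Approaches}. Springer, third edition, 1996.
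\bibitem{KW} A. Kurpisz and T. de Wolff. New dependencies of hierarchies in polynomial optimization. arXiv:1903.04996, 2019.
\bibitem{LN} B. Lemmens and R. Nussbaum. \emph{Nonlinear Perron--Frobenius Theory}. Cambridge University Press, 2012.
\bibitem{MCW} R. Murray, V. Chandrasekaran and A. Wierman. Signomial and polynomial optimization via relative entropy and partial dualization. \emph{Math. Program. Comput.} 13, 2021.
\bibitem{PR} V. Powers and B. Reznick. A new bound for P\'olya's theorem with applications to polynomials positive on polyhedra. \emph{J. Pure Appl. Algebra} 164, 2001.
\bibitem{Viro} O. Viro. Dequantization of real algebraic geometry on logarithmic paper. \emph{European Congress of Mathematics (Barcelona, 2000)}, Birkh\"auser, 2001.
\bibitem{WJYP} A.~H. Wang, P. Jaini, Y. Yu and P. Poupart. A Positivstellensatz for Conditional SAGE signomials. arXiv:2003.03731, 2020.
\end{thebibliography}

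\section*{Appendix}
\begin{proof}[Proof of Theorem~\ref{thm:sep}(a)]
The posynomial $w=(1+\sqrt3\,S+S^2)(1+S^2)$ has $\binom{n+4}{4}$ terms, and $w(g-h)=1+S^6\succ_\X0$. This gives the upper bound. A set certified for $g-h$ is also certified for $1.05\,g-h$, so it remains to bound the number of cells for the latter.

Write $n=20s$, and divide the coordinates into $s$ blocks of size $20$. Consider the sets $U$ containing one coordinate from each block. By the Chernoff bound, a random such set meets a given one in at least $s/10$ coordinates with probability at most $e^{-s/60}$. A greedy choice therefore gives at least $e^{s/60}=e^{n/1200}$ such sets with pairwise intersections smaller than $s/10$. To each chosen $U$ associate the point $x^U\in\X$ with
\[
e^{x^U_i}=1/s\quad(i\in U),\qquad e^{x^U_i}=1/(100n)\quad(i\notin U).
\]
Note that $S(x^U)\le1.01$.

For two chosen sets $U\ne U'$, let $L$ be the functional of Lemma~\ref{lem:dual} with $Z=\{x^U,x^{U'}\}$ and $\mu=1$. Then
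\[
L(1)=1,\qquad L(S)\ge|U\cup U'|/s\ge1.9,\qquad L(S^2)\le S(x^U)^2+S(x^{U'})^2\le2.0402.
\]
Thus $L(1.05\,g-h)\le1.05\cdot3.0402-1.9\sqrt3<0$. So no certified set contains two of the chosen points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(b)]
Take $\lambda_i=x_i$. On the $i$th cell the termwise bound of $\sum_{j\ne i}e^{x_j-x_i}$ is at most $n-1<\gamma$. Hence $\cell(f;\X)\le n$.

Now fix a tree with certified leaves. On a leaf certified by $f_i$, we have
\begin{equation}\label{eq:leaf}
x_j-x_i<\log\gamma\qquad\text{for all }j.
\end{equation}
Let $\mathbf 1_J$ denote the indicator vector of a set $J$ of coordinates. For $|J|=s$ and $i\in J$, put $v_i=\mathbf 1_J/s-\mathbf 1_{\{i\}}$, so that $\sum_{i\in J}v_i=0$. A \emph{$(J,r)$-simplex} with center $z$ is the convex hull of the points $z+rv_i$, $i\in J$, where the coordinates of $z$ in $J$ are equal and exceed all other coordinates by at least $r$. Put $r_1=2\log\gamma$ and $r_s=8n^22^nr_{s-1}$.

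We claim that a node whose region contains a $(J,r)$-simplex with $|J|=s$ and $r\ge r_s$ has at least $2^{s-1}$ leaves in its subtree. The theorem follows with $R=r_n$, $z=0$ and $J=\{1,\dots,n\}$.

The claim is trivial for $s=1$. Let $s\ge2$, and suppose that the subtree has fewer than $2^{s-1}$ leaves. Follow a path of regions containing $z$ down to a leaf; it has fewer than $2^n$ steps. Let $d_t$ be the largest $d\in[0,r]$ such that the $t$th region contains all the points $z+dv_i$. Initially $d_0=r$. If the leaf is certified by $f_i$, then \eqref{eq:leaf} at $z$ shows that $i\in J$. Applied at $z+d_tv_i$, it shows that the final $d_t$ is less than $\log\gamma\le r/2$. Hence some step has
\[
d_t-d_{t+1}\ge\Delta:=r/2^{n+1}.
\]

Let $u$ be the affine function used at this step, signed so that the path enters $\{u\le0\}$. Put $\sigma_j=u(z+v_j)-u(z)$, and let $\sigma=\sigma_i$ be the largest of these numbers. Since $d_{t+1}<d_t$, we have $\sigma>0$ and $u(z+d_{t+1}v_i)=0$. The $\sigma_j$ sum to zero, so $|\sigma_j|\le n\sigma$ for all $j$, and $\sigma_{i'}\le-\sigma/n$ for some $i'$. With $d=d_t-\Delta/2\ge d_{t+1}+\Delta/2$, we obtain
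\[
u(z+dv_i)\ge\frac{\sigma\Delta}{2},\qquad u(z+dv_{i'})\le-\frac{\sigma\Delta}{2n}.
\]

Put $r'=\Delta/(4n^2)\ge r_{s-1}$. For $l\in\{i,i'\}$, the point $z+dv_l$ is the center of a $(J\setminus\{l\},r')$-simplex, because $d\ge r'$. Its vertices are
\[
z+dv_l+r'\Big(v_j+\frac{v_l}{s-1}\Big),\qquad j\in J\setminus\{l\}.
\]
They lie in the $t$th region, by convexity and because $d+2r'\le d_t$. At each of them, $u$ differs from $u(z+dv_l)$ by at most $2r'n\sigma=\sigma\Delta/(2n)$. So the simplex for $l=i$ lies in one child of the $t$th region, and the simplex for $l=i'$ lies in the other. By induction each child has at least $2^{s-2}$ leaves in its subtree, a contradiction.
\end{proof}

\end{document}
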